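# On the optimal Hölder exponent in regularized parametric equilibrium problems with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study monotone equilibrium problems on a weakly compact convex subset of a Banach space, with a bifunction that is upper semicontinuous in the first variable and convex and Lipschitz in the second. The constraint sets are closed, convex and Lipschitz in a parameter whose range has metric entropy $O(r^{-\kappa})$. Let the norm be uniformly convex of power type $q$, with $q=\infty$ for an arbitrary norm. Then one convex perturbation, independent of the parameter and with an arbitrarily small Lipschitz constant, makes the solution unique and Hölder continuous with any prescribed exponent below $\min\{1/2,(1+\kappa/q)/(1+\kappa)\}$. We construct constraints in $\ell_q$ and $c_0$ for which no everywhere solvable equilibrium problem has a larger exponent.

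**Keywords** Equilibrium problem · calmness · well-posedness · metric entropy · uniform convexity

## 1 Introduction

The equilibrium problem of Blum and Oettli (1994) contains minimization problems, variational inequalities and saddle point problems as special cases. Hölder estimates for its solutions are usually derived from a strong monotonicity assumption (see Bianchi and Pini (2003), Ait Mansour and Riahi (2005), Anh and Khanh (2007)). Anh, Kruger and Thao (2014, Theorem 3.1) assume solvability, a monotonicity condition of order $\beta$, and $\delta_2$-Hölder continuity in the second variable. They show that $\alpha$-Hölder calm constraints then give $(\alpha\delta_2/\beta)$-Hölder calm solutions.

This paper asks how large that exponent can be when the constraints are prescribed and the bifunction may be regularized, or even replaced. In a space that is uniformly convex of power type $q$, the regularizer $\|\cdot\|^q$ gives the exponent $1/q$ for Lipschitz convex constraints (for estimates of this kind, see Attouch and Wets (1993)). The method is unavailable in spaces such as $L_1$ and $c_0$, whose balls carry no bounded uniformly convex function (see Borwein et al. (2009)). Parametric variational principles (see Georgiev (2005), Veselý (2009), Deville and Procházka (2009)) apply in general Banach spaces, but their perturbations depend on the parameter and they give continuity without a rate. Topalova and Zlateva (2023) use a common perturbation for a convergent sequence of functions.

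We show that the answer is governed jointly by $q$ and by the entropy order $\kappa$ of the parameter space, which may be infinite-dimensional. For Lipschitz constraint mappings with closed convex values in a bounded set, the critical worst-case exponent is

$$\gamma(\kappa,q)=\min\Big\{\frac12,\ \frac{1+\kappa/q}{1+\kappa}\Big\}.$$

It exceeds $1/q$ whenever $q>2$. If $\kappa(1-2/q)<1$, the Hilbert space exponent $1/2$ is attained. In particular, it is attained in every Banach space when $\kappa<1$. The lower bound concerns calmness at individual parameters and assumes nothing about the bifunction except solvability.

Section 2 gives the definitions and the main tool, a sharp bound for strongly convex functions on polytopes. Section 3 constructs the perturbation. Section 4 proves that $\gamma(\kappa,q)$ cannot be increased.

In what follows, $X$ is a real Banach space, $C\subseteq X$ is nonempty, bounded, closed and convex, and $\Lambda,M$ are metric spaces. The letter $H$ denotes the Hausdorff distance, and $\rho(A,B)=\sup\{\|a-b\|:a\in A,\ b\in B\}$.

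## 2 Preliminaries

Given $K:\Lambda\rightrightarrows C$ and $f:C\times C\times M\to\mathbb R$, we study the problem

$(EP)_{\lambda,\mu}$ Find $x\in K(\lambda)$ with $f(x,y,\mu)\ge0$ for every $y\in K(\lambda)$.

Its solution set is $S_f(\lambda,\mu)$. Replacing $0$ by $-\varepsilon$ defines the approximate solution set $\widetilde S_f(\varepsilon,\lambda,\mu)$. We omit $\mu$ when $f$ does not depend on it. For $g:X\to\mathbb R$, the regularized bifunction is

$$f_g(x,y,\mu)=f(x,y,\mu)+g(y)-g(x).$$

**Definition 2.1** A mapping $S:\Lambda\rightrightarrows X$ with nonempty values is *$\gamma$-Hölder calm at $\bar\lambda$ with respect to $\rho$* if there is $k$ such that $\rho(S(\lambda),S(\bar\lambda))\le kd^\gamma(\lambda,\bar\lambda)$ for all $\lambda$ near $\bar\lambda$.

**Definition 2.2** A metric space has *entropy order* $\kappa>0$ if, as $r\downarrow0$, it has $r$-nets of cardinality $N(r)$ with $\log N(r)=O(r^{-\kappa})$.

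A bounded subset of $\mathbb R^m$ has every positive entropy order. The unit ball of $C^s([0,1]^m)$ with the uniform metric has entropy order $m/s$ (Kolmogorov and Tikhomirov (1959)).

For a function $\psi$ on a convex set, write

$$\Delta\psi(x,y)=\psi(x)+\psi(y)-2\psi\Big(\frac{x+y}2\Big).$$

**Definition 2.3** For $2\le q<\infty$, the space $X$ is *$q$-convex* if there is $c_X>0$ such that

$$\Delta(\|\cdot\|^q)(x,y)\ge c_X\|x-y\|^q\quad\text{for all }x,y\in X.\tag{1}$$

Every Banach space is called $\infty$-convex, and $1/\infty=0$.

By Clarkson's inequality, $L_q$ and $\ell_q$ are $q$-convex.

**Definition 2.4** Let $\sigma_1,\dots,\sigma_m$ be independent uniform random signs. A *dyadic martingale* in $D\subseteq X$ is a $D$-valued sequence $x_i=x_{i-1}+\sigma_iw_i$, where $x_0$ is constant and $w_i$ is a function of $\sigma_1,\dots,\sigma_{i-1}$.

The following proposition determines how the size of a polytope interacts with the convexity of the norm.

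**Proposition 2.1** *Let $X$ be $q$-convex, $2\le q\le\infty$. Let $D$ be the convex hull of $N$ points of the unit ball, and let $n\ge\max\{1,\log N\}$.*

(i) *Every dyadic martingale in $D$ satisfies $\mathbb E\sum_i\|w_i\|^2\le k_0n^{1-2/q}$.*

(ii) *For every finite $\beta\in[2,q]$ there is a convex $\psi:D\to[0,1]$ such that*

$$\|x-y\|^\beta\le k_1n^{1-\beta/q}\,\Delta\psi(x,y)\quad\text{for all }x,y\in D.$$

*Here $k_0$ depends only on $q,c_X$, and $k_1$ only on $q,c_X,\beta$.*

*Proof.* We write $\lesssim$ for inequalities up to such constants. Put $A=\mathbb E\sum_i\|w_i\|^2$ and assume $A>0$. If $q=2$, applying (1) to $x_{i-1}\pm w_i$ and summing gives $A\le1/(2c_X)$. In Steps 1–3, let $q>2$.

**Step 1.** We reduce (i) to a scalar estimate. Choose $\phi_i\in X^*$, depending only on $\sigma_1,\dots,\sigma_{i-1}$, with $\|\phi_i\|\le1$ and $\phi_i(w_i)=\|w_i\|$. Orthogonality of martingale differences gives

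$$A=\mathbb E\sum_i\sigma_i\|w_i\|\phi_i(x_m)\le\mathbb E\sum_i\sigma_i\|w_i\|\phi_i(Z),\tag{2}$$

where $Z$, a function of the signs, is one of the $N$ points at which the sum is largest.

Let $U_1,\dots,U_m$ be uniform on $[0,1]$, independent of each other and of the signs. Call a real sequence $(b_i)$ *predictable* if $b_i$ is a function of $U_1,\dots,U_m$ and $\sigma_1,\dots,\sigma_{i-1}$. Suppose predictable sequences $(b_i^s)$ are indexed by a countable set with positive weights $p(s)$ summing to $1$. Then any random index $\mathbf s$ satisfies

$$\mathbb E\sum_i\sigma_ib_i^{\mathbf s}\le\Big(2\,\mathbb E\log\frac1{p(\mathbf s)}\Big)^{1/2}\Big(\mathbb E\sum_i(b_i^{\mathbf s})^2\Big)^{1/2},\tag{3}$$

provided the expectations on the right are finite. Indeed, for $t>0$ the inequality $\cosh u\le e^{u^2/2}$ gives

$$\mathbb E\sum_sp(s)\exp\Big(t\sum_i\sigma_ib_i^s-\frac{t^2}2\sum_i(b_i^s)^2\Big)\le1.$$

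Keep only the term $s=\mathbf s$, apply Jensen's inequality and optimize in $t$.

With uniform weights on the $N$ points, (2) and (3) give $A\le\sqrt{2nA}$. This proves (i) for $q=\infty$. Now let $2<q<\infty$.

**Step 2.** Fix $a\in(0,1]$. We approximate the numbers $\phi_i(Z)$ to mean accuracy $a$ by a predictable sequence with a short index.

Put $\pi_i=\min\{1,a^{-q}\|w_i\|^2/A\}$, and call the time $i$ *marked* if $U_i\le\pi_i$. The expected number of marked times is at most $a^{-q}$. The indices will be finite strings $s=(s_r)$ of integers, including the empty string, with weights

$$p(s)=\frac12\prod_r\frac{2^{-|s_r|}}6.$$

These weights sum to $1$, and $\log(1/p(s))\le1+\sum_r(2+|s_r|)$.

A string determines compact convex sets $D=W_0\supseteq W_1\supseteq\cdots$ and their points $y_i$ of least norm as follows. At an unmarked time, $W_i=W_{i-1}$. At a marked time, read the next entry $s_r$ and put

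$$W_i=\{z\in W_{i-1}:|\phi_i(z-y_{i-1})-as_r|\le a/2\}.$$

If no entry remains or this set is empty, keep $W_i=W_{i-1}$. For each fixed string, $(\phi_i(y_i))$ is predictable.

The midpoint of $y_{i-1}$ and $y_i$ lies in $W_{i-1}$. Hence (1) shows that $t_i=\|y_i-y_{i-1}\|$ satisfies $c_Xt_i^q\le\|y_i\|^q-\|y_{i-1}\|^q$, and so

$$\sum_it_i^q\le1/c_X.\tag{4}$$

Now select the random string $\mathbf s$ by taking, at each marked time, the integer nearest to $\phi_i(Z-y_{i-1})/a$, with ties rounded up. From here on, $W_i,y_i,t_i$ refer to this string. Then $Z\in W_i$ for all $i$. At a marked time, $|\mathbf s_r|\le\frac12+t_i/a\le2+(t_i/a)^q$. Thus (4) gives

$$\mathbb E\log\frac1{p(\mathbf s)}\lesssim a^{-q}.\tag{5}$$

Put $e_i=|\phi_i(Z-y_{i-1})|$. At a marked time, $|\phi_i(Z-y_i)|\le a$, so $e_i\le a+t_i$. Both $e_i$ and $\pi_i$ are functions of the signs and of $U_1,\dots,U_{i-1}$, and are therefore independent of $U_i$. Consequently,

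$$\mathbb E\sum_i\pi_ie_i^q=\mathbb E\sum_{i\text{ marked}}e_i^q\le2^{q-1}(1+1/c_X).$$

At an unmarked time, $y_i=y_{i-1}$ and $\pi_i<1$, so $\|w_i\|^2=Aa^q\pi_i$. Since $e_i^2\le a^2+a^{2-q}e_i^q$, at times of either kind we have

$$\|w_i\|^2|\phi_i(Z-y_i)|^2\le a^2\|w_i\|^2+Aa^2\pi_ie_i^q.$$

It follows that

$$\mathbb E\sum_i\|w_i\|^2|\phi_i(Z-y_i)|^2\lesssim Aa^2.\tag{6}$$

**Step 3.** Choose $J\ge0$ with $2^J\le n^{1/q}<2^{J+1}$. For $0\le j\le J$, let $\xi_i^j=\phi_i(y_i)$ be obtained from Step 2 with $a=2^{-j}$. Put $\xi_i^{-1}=0$ and $\xi_i^{J+1}=\phi_i(Z)$.

For $0\le j\le J+1$, apply (3) to $\|w_i\|(\xi_i^j-\xi_i^{j-1})$. The index is one string, two strings, or a string together with one of the $N$ points, and we use product weights. By (5) and $\log N<2^{(J+1)q}$, the first expectation on the right of (3) is $\lesssim2^{jq}$. By (6) and $|\phi_i(Z)|\le1$, the second is $\lesssim A4^{-j}$. Summing over $j$ in (2) gives

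$$A\lesssim\sqrt A\sum_{j=0}^{J+1}2^{j(q/2-1)}\lesssim\sqrt A\;n^{1/2-1/q}.$$

This proves (i).

**Step 4.** Let $B(x)$ be the supremum of $\mathbb E\sum_i\|w_i\|^2$ over dyadic martingales in $D$ starting at $x$. Martingales starting at $x$ and $y$ can be joined by a first step from their midpoint. Hence $\Delta(-B)(x,y)\ge\frac12\|x-y\|^2$.

By (i), $\psi_0=1-B/(k_0n^{1-2/q})$ takes values in $[0,1]$. It is bounded and midpoint convex, hence convex. With $t=n^{1/q}\|x-y\|$, we have $t^2\lesssim n\Delta\psi_0(x,y)$.

If $q=\infty$, then $t\le2$, and $\psi=\psi_0$ satisfies (ii). Otherwise take $\psi=(\psi_0+\|\cdot\|^q)/2$. By (1), $t^\beta\le t^2+t^q\lesssim n\Delta\psi(x,y)$. $\square$

The power of $n$ in (i) is exact.

**Example 2.1** The cube $n^{-1/q}[-1,1]^n$ lies in the unit ball of $\ell_q^n$ and has $2^n$ vertices. The martingale that starts at $0$ and reveals one coordinate of a random vertex at each step has $\sum_i\|w_i\|^2=n^{1-2/q}$.

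**Remark.** The passage from martingale inequalities to convex functions is due to Pisier (1975); see also Srebro et al. (2011). Chaining of predictable approximations comes from Rakhlin et al. (2015), and its weighted form from Block et al. (2021). Their general covering bounds contain logarithmic factors, which the random marking in Step 2 avoids. Inequality (3) and the case $q=\infty$ are standard.

## 3 The Hölder calmness and well-posedness of regularized problems

The main theorem assumes neither strong monotonicity nor solvability.

**Theorem 3.1** *Let $X$ be $q$-convex, $2\le q\le\infty$. Let $\kappa,\alpha,\delta,l,n_1,n_2>0$ and $0\le\theta\le1$, and assume the following for all points and parameters.*

(i) *$f(x,x,\mu)=0$ and $f(x,y,\mu)+f(y,x,\mu)\le0$. The function $f(\cdot,y,\mu)$ is upper semicontinuous, and $f(x,\cdot,\mu)$ is convex and $n_2$-Lipschitz.*

(ii) *$|f(x,y,\mu)-f(x,y,\mu')|\le n_1d^\delta(\mu,\mu')\|x-y\|^\theta$ for $x\ne y$, and $M$ has entropy order $\delta\kappa$.*

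(iii) *$K$ has nonempty closed convex values, $H(K(\lambda),K(\lambda'))\le ld^\alpha(\lambda,\lambda')$, and $\Lambda$ has entropy order $\alpha\kappa$.*

(iv) *Either $C$ is weakly compact, or $f$ has the form $\varphi(y,\mu)-\varphi(x,\mu)$.*

*Fix $\eta>0$ and a number $\beta$ with*

$$\beta\ge2,\qquad\beta>\frac{1+\kappa}{1+\kappa/q}.\tag{7}$$

*Then there are a convex $\eta$-Lipschitz function $g:X\to\mathbb R$ and constants $h,k>0$, all independent of the parameters, with the following properties. Each $S_{f_g}(\lambda,\mu)$ consists of one point $x(\lambda,\mu)$, and*

$$f_g(x(\lambda,\mu),y,\mu)\ge h\|y-x(\lambda,\mu)\|^\beta\quad\text{for all }y\in K(\lambda).\tag{8}$$

*For all $\varepsilon\ge0$ and all parameters,*

$$\rho\big(\widetilde S_{f_g}(\varepsilon,\lambda,\mu),S_{f_g}(\bar\lambda,\bar\mu)\big)\le k\big(\varepsilon^{1/\beta}+d^{\alpha/\beta}(\lambda,\bar\lambda)+d^{\delta/(\beta-\theta)}(\mu,\bar\mu)\big).\tag{9}$$

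*Proof.* **Step 1.** We replace the constraints by a penalty. Put $P=n_2+\eta+1$, and let $\mathcal F$ consist of the functions

$$F_{\lambda,\mu}(x,y)=f(x,y,\mu)+Pd(y,K(\lambda))-Pd(x,K(\lambda)).$$

They satisfy (i) with Lipschitz constant $n_2+P$, and are bounded in absolute value by a common $r_0>0$. By (ii) and (iii), $\mathcal F$ has entropy order $\kappa$ in the uniform metric.

For $F\in\mathcal F$, a convex Lipschitz $G$ and $\tau>0$, there is $x\in C$ with

$$F(x,y)+G(y)\ge G(x)-\tau\quad\text{for all }y\in C.\tag{10}$$

In the second case of (iv), take an approximate minimizer. In the first case, use the standard existence theorem (Blum and Oettli (1994)): a monotone equilibrium problem on a weakly compact convex set is solvable if its bifunction vanishes on the diagonal, is upper semicontinuous along segments in $x$, and is convex and lower semicontinuous in $y$.

In Steps 2–4 we construct $g$ and $h$ such that every $F\in\mathcal F$ has a point $x_F\in C$ with

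$$F(x_F,y)+g(y)-g(x_F)\ge h\|y-x_F\|^\beta\quad\text{for all }y\in C.\tag{11}$$

For this purpose we may assume $\beta\le q$. Indeed, a finite $q$ itself satisfies (7), and on a bounded set (11) passes to larger exponents after decreasing $h$.

**Step 2.** Put

$$L=\frac\eta2,\qquad L_j=\frac{jL}{j+1},\qquad r_j=2^{-j}r_0,\qquad R_j=\frac{3r_j}{L_j-L_{j-1}}=O(j^22^{-j}).$$

We construct polytopes $D_j\ni0$ in the ball of radius $R_j$ about $0$, and convex functions $\psi_j:D_j\to[0,r_j/4]$. For $v\in V_j=D_1\times\dots\times D_j$, write

$$\Sigma v=\sum_iv_i,\qquad c(v)=\sum_i\big(L_i\|v_i\|+\psi_i(v_i)\big).$$

The inductive requirement is that every $F\in\mathcal F$ has some $u\in V_j$ with $\Sigma u\in C$ and

$$F(\Sigma u,y)+c(v)+L_j\|y-\Sigma v\|\ge c(u)-r_j\quad\text{for all }y\in C,\ v\in V_j.\tag{12}$$

After a translation, $0\in C$. Then (12) holds for $j=0$, with $V_0$ consisting of the empty tuple.

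Suppose it holds for $j-1$. The function

$$G(y)=\inf_{v\in V_{j-1}}\{c(v)+L_j\|y-\Sigma v\|\}$$

is convex and Lipschitz. Take an $r_j/4$-net $F_1,\dots,F_N$ in $\mathcal F$ with $\log(N+1)\le k_22^{\kappa j}$, where $k_2\ge1$ is independent of $j$. For each $a=1,\dots,N$, (10) and the definition of $G$ give $x_a\in C$ and $u_a\in V_{j-1}$ such that, with $z_a=x_a-\Sigma u_a$,

$$F_a(x_a,y)+G(y)\ge c(u_a)+L_j\|z_a\|-r_j/2\quad\text{for all }y\in C.\tag{13}$$

Let $u$ be supplied for $F_a$ by the induction hypothesis. Put $y=\Sigma u$ in (13), noting that $G(\Sigma u)\le c(u)$. Put $(y,v)=(x_a,u_a)$ in (12) for $j-1$. Adding the two inequalities and using monotonicity gives

$$(L_j-L_{j-1})\|z_a\|\le r_{j-1}+r_j/2\le3r_j.$$

Thus $D_j=\operatorname{conv}\{0,z_1,\dots,z_N\}$ lies in the required ball.

Apply Proposition 2.1(ii) to $D_j/R_j$ with $n=k_22^{\kappa j}$, and set $\psi_j(z)=\frac{r_j}4\psi(z/R_j)$. Then, for $z,z'\in D_j$,

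$$\|z-z'\|\le b_j\big(\Delta\psi_j(z,z')\big)^{1/\beta},\qquad b_j=R_j\Big(\frac{4k_1}{r_j}\Big)^{1/\beta}\big(k_22^{\kappa j}\big)^{1/\beta-1/q}.\tag{14}$$

To check (12), choose $F_a$ within $r_j/4$ of $F$ and put $u=(u_a,z_a)$. Then $\Sigma u=x_a$ and $c(u)\le c(u_a)+L_j\|z_a\|+r_j/4$. The triangle inequality gives $c(v)+L_j\|y-\Sigma v\|\ge G(y)$ for every $v\in V_j$. Hence (13) implies (12).

**Step 3.** Since $\sum R_j<\infty$ and $\sum r_j<\infty$, the formulas for $\Sigma$ and $c$ make sense on $V=\prod_{j\ge1}D_j$. Define

$$g(y)=\inf_{v\in V}\{c(v)+2L\|y-\Sigma v\|\}.$$

This function is finite, convex and $\eta$-Lipschitz. We have

$$b_j=O\big(j^2\,2^{-j(1+\kappa/q-(1+\kappa)/\beta)}\big),$$

so $b=\sum_jb_j$ is finite by (7). All summands of $c$ are convex, so $\Delta\psi_j(u_j,v_j)\le\Delta c(u,v)$. Summing (14) gives

$$\Delta c(u,v)\ge b^{-\beta}\|\Sigma u-\Sigma v\|^\beta\quad\text{for all }u,v\in V.\tag{15}$$

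**Step 4.** Fix $F\in\mathcal F$. Extend the tuple from (12) by zeros to $u^j\in V$, which increases $c$ by at most $r_j/4$. Put $x^j=\Sigma u^j$. Apply (12) to the first $j$ entries of $v\in V$. Since $L_j\le L_i\le L$ for $i>j$, the triangle inequality gives

$$F(x^j,y)+c(v)+L\|y-\Sigma v\|\ge c(u^j)-2r_j\quad\text{for all }y\in C,\ v\in V.$$

Use this at the midpoint of $(y,v)$ and $(x^j,u^j)$, and multiply by $2$. By (15), convexity of $F(x^j,\cdot)$ and $F(x^j,x^j)=0$,

$$F(x^j,y)+c(v)+L\|y-\Sigma v\|\ge c(u^j)+b^{-\beta}\|\Sigma v-x^j\|^\beta-4r_j.\tag{16}$$

One of $\|y-\Sigma v\|$ and $\|\Sigma v-x^j\|$ is at least $\frac12\|y-x^j\|$. Therefore

$$L\|y-\Sigma v\|+b^{-\beta}\|\Sigma v-x^j\|^\beta\ge h\|y-x^j\|^\beta,$$

where $h=\min\{\frac L2(1+\operatorname{diam}C)^{1-\beta},(2b)^{-\beta}\}$.

Add $L\|y-\Sigma v\|$ to both sides of (16), take the infimum over $v$, and use $c(u^j)\ge g(x^j)$. We obtain

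$$F(x^j,y)+g(y)-g(x^j)\ge h\|y-x^j\|^\beta-4r_j\quad\text{for all }y\in C.$$

Put $y=x^i$, interchange $i$ and $j$, and add. Monotonicity gives $h\|x^i-x^j\|^\beta\le2(r_i+r_j)$. Thus $x^j$ converges to some $x_F\in C$, and upper semicontinuity yields (11).

**Step 5.** Let $F=F_{\lambda,\mu}$. For $y\in K(\lambda)$, (11) gives $Pd(x_F,K(\lambda))\le(P-1)\|y-x_F\|$. Taking the infimum over $y$ shows that $x_F\in K(\lambda)$. Hence $x(\lambda,\mu)=x_F$ satisfies (8) and is a solution.

The last estimate is the usual stability argument, as in Anh et al. (2014). Let $\bar x=x(\bar\lambda,\bar\mu)$, $y\in\widetilde S_{f_g}(\varepsilon,\lambda,\mu)$ and $t=ld^\alpha(\lambda,\bar\lambda)$. Since $d(\bar x,K(\lambda))\le t$, monotonicity and Lipschitz continuity give

$$f_g(\bar x,y,\mu)\le-f_g(y,\bar x,\mu)\le\varepsilon+Pt.$$

Also $d(y,K(\bar\lambda))\le t$. For $y\ne\bar x$, (11) and (ii) now give

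$$h\|y-\bar x\|^\beta\le\varepsilon+2Pt+n_1d^\delta(\mu,\bar\mu)\|y-\bar x\|^\theta.$$

One of the three terms on the right is at least a third of the left side. This proves (9). Taking $\varepsilon=0$ and equal parameters proves uniqueness. $\square$

**Remark 3.1** By (8), the bifunction $f_g(x,y,\mu)-h\|x-y\|^\beta$ has the same solutions as $f_g$. It is Lipschitz in $y$ and satisfies the strong monotonicity condition $(M_1)$ of Anh et al. (2014), hence also their condition $(M_2)$. Thus all hypotheses of their Theorem 3.1, including solvability, can be met with $\delta_2=1$ and any $\beta$ satisfying (7).

**Example 3.1** Let $X=L_4$, and let $\Lambda$ be the set of $1$-Lipschitz functions $[0,1]^m\to[-1,1]$ with the uniform metric. For Lipschitz convex constraints and $f$ independent of $\mu$, we can take $\kappa=m$. The standard estimate for the regularizer $\|\cdot\|^4$ has exponent $1/4$. Theorem 3.1 gives $1/2$ when $m=1$, and any exponent below $(m+4)/(4m+4)$ when $m\ge2$.

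Assumption (iv) is automatic for $q<\infty$, since $X$ is then reflexive. It cannot be omitted in general.

**Example 3.2** Let $K\equiv C$ be the set of probability vectors in $\ell_1$, and let $f(x,y)=\sum_{i,j}\operatorname{sign}(i-j)x_iy_j$. This is the classical game of naming the larger integer, and it satisfies (i)–(iii) with one-point parameter spaces. For each $x\in C$, we have $f(x,e_j)\to-1$ along the unit vectors. Hence $f_g$ has no solution if $g$ is $\eta$-Lipschitz with $\eta<1/2$.

## 4 The optimality of the exponent

We now show that even an arbitrary change of the bifunction cannot improve $\gamma(\kappa,q)$.

**Theorem 4.1** *Let $\kappa>0$ and $2\le q\le\infty$. Let $X=\ell_q$ if $q<\infty$, and $X=c_0$ if $q=\infty$. There are a compact convex set $C\subseteq X$, a compact metric space $\Lambda$ of entropy order $\kappa$, and a mapping $K:\Lambda\rightrightarrows C$ with the following properties.*

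(i) *$K$ has nonempty compact convex values and is $1$-Lipschitz with respect to $H$.*

(ii) *Let $f:C\times C\to\mathbb R$ be any function with $S_f(\lambda)\ne\emptyset$ for all $\lambda$. Then, at every parameter outside a meagre set, $S_f$ fails to be $\gamma$-Hölder calm with respect to $\rho$ for every $\gamma>\gamma(\kappa,q)$.*

*Proof.* **Step 1.** We describe a product construction and reduce calmness to an estimate on one factor.

Split the coordinates of $X$ into consecutive blocks of sizes $m_j$, and let $B_j$ be the unit ball of $\ell_q^{m_j}$. Let $\mathcal A_j$ be an $H$-compact family of nonempty compact convex subsets of $B_j$. The sizes and families are specified in Steps 2 and 3. Put

$$C=\prod_{j\ge1}2^{-j}B_j,\qquad\Lambda=\Big\{\prod_{j\ge1}2^{-j}A_j:A_j\in\mathcal A_j\Big\}.$$

Give $\Lambda$ the metric $H$, and set $K(\lambda)=\lambda$. The distance between two products lies between $\sup_j2^{-j}H(A_j,A_j')$ and $\sum_j2^{-j}H(A_j,A_j')$. Hence $\Lambda$ is compact. The set $C$ is compact and convex, and (i) holds.

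Suppose (ii) fails for some $f$, and write $S=S_f$. Since $C$ is bounded, a local calmness estimate extends to all of $\Lambda$ with a larger constant. So there are a rational $\gamma\in(\gamma(\kappa,q),1)$ and an integer $k$ such that the points $\bar\lambda$ satisfying

$$\rho(S(\lambda),S(\bar\lambda))\le kH(\lambda,\bar\lambda)^\gamma\quad\text{for all }\lambda\in\Lambda$$

are dense in a nonempty open set $O$. For $\lambda,\lambda'\in O$, apply the triangle inequality through $S(\bar\lambda)$ and let $\bar\lambda\to\lambda$. This gives $\rho(S(\lambda),S(\lambda'))\le kH(\lambda,\lambda')^\gamma$. In particular, $S$ is single-valued on $O$.

Fix a product in $O$. For all large $j$, it remains in $O$ when its $j$th factor is replaced by $2^{-j}A$ with any $A\in\mathcal A_j$. Write the $j$th block of the resulting solution as $2^{-j}s_j(A)$. Then $s_j(A)\in A$ and

$$\|s_j(A)-s_j(A')\|\le k\,2^{j(1-\gamma)}H(A,A')^\gamma.\tag{17}$$

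A solution remains a solution on a smaller constraint set containing it. Thus, for $A,A'\in\mathcal A_j$,

$$s_j(A)\in A'\subseteq A\quad\Longrightarrow\quad s_j(A')=s_j(A).\tag{18}$$

**Step 2.** Suppose $\gamma(\kappa,q)<1/2$. Take $m=m_j=\lceil2^{\kappa j}\rceil$, and let $\mathcal A_j$ consist of the sets

$$A_\sigma=m^{-1/q}\Big\{u\in[-1,1]^m:\sum_i\sigma_iu_i\ge\frac m2\Big\},\qquad\sigma\in\{-1,1\}^m.$$

Products agreeing in the first $J$ factors are within $2^{1-J}$ of each other. Since $\sum_{j\le J}m_j=O(2^{\kappa J})$, the space $\Lambda$ has entropy order $\kappa$.

Let $\sigma^i$ be $\sigma$ with its $i$th sign reversed. If $m^{-1/q}u\in A_\sigma$ and $t=4/(m+4)$, then $m^{-1/q}((1-t)u+t\sigma^i)\in A_{\sigma^i}$, because $(1-t)(m/2-2)+tm=m/2$. Hence $H(A_\sigma,A_{\sigma^i})\le8/m$.

Write $s_j(A_\sigma)=m^{-1/q}u(\sigma)$. Averaging over $\sigma$ gives

$$\frac m2\le\sum_i\mathbb E\,\sigma_iu_i(\sigma)=\frac12\sum_i\mathbb E\,\sigma_i\big(u_i(\sigma)-u_i(\sigma^i)\big).$$

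So $|u_i(\sigma)-u_i(\sigma^i)|\ge1$ for some $\sigma$ and $i$. By (17),

$$m_j^{-1/q}\le k\,2^{j(1-\gamma)}(8/m_j)^\gamma$$

for all large $j$. Letting $j\to\infty$ yields $\kappa(\gamma-1/q)\le1-\gamma$. This says $\gamma\le(1+\kappa/q)/(1+\kappa)$, a contradiction.

**Step 3.** Suppose $\gamma(\kappa,q)=1/2$. Take $m_j=2$, and let $\mathcal A_j$ consist of all segments, including points, in the Euclidean unit disc. Approximating the endpoints in the first $J$ factors within $2^{-J}$ gives an $O(2^{-J})$-net of $\Lambda$ with logarithmic cardinality $O(J^2)$. Hence $\Lambda$ has entropy order $\kappa$.

Fix a large $j$, write $s=s_j$, and use the Euclidean norm $|\cdot|$. By (17), $s$ is $\gamma$-Hölder with some constant $k'$, where $1/2<\gamma<1$. We claim that

$$s([x,b])=x,\ b\ne x\quad\Longrightarrow\quad s([x,b'])=x\ \text{ for every }b'\text{ in the disc}.\tag{19}$$

First suppose $2r=d(x,[b,b'])>0$. Take equally spaced points $b_0=b,\dots,b_N=b'$ on $[b,b']$. Define $x_0=x$ and $x_{i+1}=s([x_i,b_{i+1}])$. By (18), $s([x_i,b_i])=x_i$ for every $i$.

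Write $x_{i+1}=x_i+t(b_{i+1}-x_i)$ with $0\le t\le1$, and put $w=x_i+t(b_i-x_i)$. Again by (18),

$$s([x_i,w])=x_i,\qquad s([x_i,x_{i+1}])=x_{i+1}.$$

These two segments are at Hausdorff distance at most $2t/N$. As long as $|x_i-x|\le r$, we have $t\le|x_{i+1}-x_i|/r$, and therefore

$$|x_{i+1}-x_i|\le k'\Big(\frac{2|x_{i+1}-x_i|}{Nr}\Big)^\gamma.$$

Each such step thus has length $O(N^{-\gamma/(1-\gamma)})=o(1/N)$, uniformly in $i$. For large $N$, induction shows that all $x_i$ stay within $r$ of $x$, and $x_N\to x$ as $N\to\infty$. Since $s([x_N,b'])=x_N$, continuity gives $s([x,b'])=x$.

If $x\in[b,b']$ and $b'\ne x$, apply this argument twice, passing through a point of the disc off the line through $b$ and $b'$. The case $b'=x$ is trivial. This proves (19).

Finally, take two disjoint nondegenerate segments, and let $x\ne y$ be their selected points. By (18), each of $x,y$ is also selected from a nondegenerate segment of which it is an endpoint. Then (19) gives $x=s([x,y])=y$, a contradiction. $\square$

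**Remark 4.1** For these constraints, any bifunction satisfying the hypotheses of Anh et al. (2014, Theorem 3.1) at every parameter, with fixed exponents, has $\delta_2/\beta\le\gamma(\kappa,q)$. By Remark 3.1 with $f=0$, every smaller positive value occurs.

**Remark 4.2** The averaging in Step 2 is a cube argument in the tradition of Enflo (1969), and it applies to arbitrary selections. For earlier obstructions to Lipschitz selections in infinite dimensions, see Przesławski and Yost (1989). Step 3 also uses (18), which is the independence of irrelevant alternatives of Nash (1950).

## 5 Conclusion

For Lipschitz closed convex constraints in a bounded subset of a $q$-convex space, over a parameter space of entropy order $\kappa$, the supremum of the Hölder exponents that can always be achieved is $\min\{1/2,(1+\kappa/q)/(1+\kappa)\}$. Under the assumptions of Theorem 3.1, any smaller exponent is obtained by one small convex perturbation of the given problem.

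The supremum is attained when $\kappa(1-2/q)<1$. We have not decided whether it is attained when $\kappa(1-2/q)\ge1$, and we do not claim that the exponent of $d(\mu,\bar\mu)$ in (9) is optimal.

## References

Ait Mansour M, Riahi H (2005) Sensitivity analysis for abstract equilibrium problems. *J Math Anal Appl* 306:684–691

Anh LQ, Khanh PQ (2007) Uniqueness and Hölder continuity of the solution to multivalued equilibrium problems in metric spaces. *J Glob Optim* 37:449–465

Anh LQ, Kruger AY, Thao NH (2014) On Hölder calmness of solution mappings in parametric equilibrium problems. *TOP* 22:331–342 (statements are numbered as in the preprint)

Attouch H, Wets RJB (1993) Quantitative stability of variational systems II. A framework for nonlinear conditioning. *SIAM J Optim* 3:359–381

Bianchi M, Pini R (2003) A note on stability for parametric equilibrium problems. *Oper Res Lett* 31:445–450

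Block A, Dagan Y, Rakhlin A (2021) Majorizing measures, sequential complexities, and online learning. In: *Conference on Learning Theory*, Proc Mach Learn Res 134

Blum E, Oettli W (1994) From optimization and variational inequalities to equilibrium problems. *Math Student* 63:123–145

Borwein J, Guirao AJ, Hájek P, Vanderwerff J (2009) Uniformly convex functions on Banach spaces. *Proc Amer Math Soc* 137:1081–1091

Deville R, Procházka A (2009) A parametric variational principle and residuality. *J Funct Anal* 256:3568–3587

Enflo P (1969) On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark Mat* 8:103–105

Georgiev PG (2005) Parametric Borwein–Preiss variational principle and applications. *Proc Amer Math Soc* 133:3211–3225

Kolmogorov AN, Tikhomirov VM (1959) $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat Nauk* 14(2):3–86

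Nash JF (1950) The bargaining problem. *Econometrica* 18:155–162

Pisier G (1975) Martingales with values in uniformly convex spaces. *Israel J Math* 20:326–350

Przesławski K, Yost D (1989) Continuity properties of selectors and Michael's theorem. *Michigan Math J* 36:113–134

Rakhlin A, Sridharan K, Tewari A (2015) Sequential complexities and uniform martingale laws of large numbers. *Probab Theory Related Fields* 161:111–153

Srebro N, Sridharan K, Tewari A (2011) On the universality of online mirror descent. In: *Advances in Neural Information Processing Systems* 24

Topalova H, Zlateva N (2023) Simultaneous perturbed minimization of a convergent sequence of functions. arXiv:2310.19749

Veselý L (2009) A parametric smooth variational principle and support properties of convex sets and functions. *J Math Anal Appl* 350:550–561
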